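# Sample-efficient Alignment with a Latent Cone of K Linear Rules: Two Comparisons per Session Suffice and One Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

A preference cone describes a user who judges the $d$ scores of a response by several linear rules. A minimal goal of alignment is to avoid *dominated* responses, those that a single alternative beats under every rule. The existing guarantee for cone-guided alignment measures dominance in the learned cone, which need not be the user's. In this paper, we study the true cone. The user has $K$ unknown rules, and one rule is drawn at random to answer each feedback session. The learner sees exact scores and may compare only responses in the current pool.

With one comparison per session, every learner can be forced to serve $e^{\Omega(d)}$ responses that are dominated by a constant margin, already for $K=2$. With two comparisons per session, we give a learner that, with high probability, serves only $\mathrm{poly}(K,d,1/\Delta)\cdot\log(|\mathcal Z|T)$ responses dominated by margin $\Delta$ in $T$ rounds. Here $\mathcal Z$ is a known finite set containing all score vectors. Pools may be adversarial and exponentially large, and no coverage condition is needed. For fixed $K$, the dependence on $1/\Delta$ is polylogarithmic. A variant learns maximal lotteries, up to a margin, with polynomially many sessions. The upper bounds are information-theoretic, and their exponents are large.

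## 1 Introduction

Online preference alignment improves a language model by asking a person to compare its responses. These answers are expensive, while automatic scores for attributes such as correctness and clarity are cheap. Zhang et al. (2026) use such scores to build a *preference cone* and to steer away from the responses it dominates. Under gap and coverage assumptions, they show that few selections are dominated in the cone learned so far. They note that this says nothing yet about the user's latent cone.

Existing guarantees about true preferences that scale to large pools come in two kinds. The first assumes a *single* linear utility. A near-best response among $N$ can then be found with a number of comparisons polynomial in $d$ and $\log N$ (Kane et al., 2017; Zhang et al., 2023). The second allows many utilities, but lets the learner *synthesize* a comparison in any direction of the score space. One comparison per session then suffices to maximize average utility (Ge et al., 2026).

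Cone-guided alignment has neither advantage. A cone smaller than a halfspace needs several rules, and the only responses available for comparison are those the model has generated. This leads to our question: *Can a learner avoid the responses dominated in the true cone without comparing a large part of the pool?*

In this paper, we show that the answer depends on how feedback is collected. We assume that scores are observed exactly and that each session is answered by one of $K$ fixed linear rules, drawn at random.

- **One comparison per session is not enough** (Theorem 3). With two equally likely rules, every learner needs $e^{\Omega(d)}$ sessions on some instance. It needs $e^{\Omega(\sqrt d)}$ sessions even if both rules have the same favorite response.
- **Two comparisons per session are enough for every $K$** (Theorem 1). For scores in a known finite set $\mathcal Z$, the number of served responses dominated by margin $\Delta$ is at most $\mathrm{poly}(K,d,1/\Delta)\log(|\mathcal Z|T)$. The rules, their probabilities and the pools are arbitrary.
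- **The same separation holds for majority preferences** (Theorems 2 and 3). Here the goal is a lottery that no response beats by margin $\Delta$ with probability much above one half.

The upper bounds do not recover the rules, which two comparisons cannot do in general (Mao and Wu, 2022). They use the fact that the correlation matrix of the two answers has rank at most $K$. Consider a family of users that no query distinguishes. We show that *all Lipschitz transforms of their utilities lie close to one low-dimensional space*. Applying this to a reciprocal function shows that these users cannot each hide a different dominating response in the pool.

## 2 Preliminaries

This section defines the user's cone and the feedback it generates. We identify a response with its score vector in $[0,1]^d$.

### 2.1 Latent Preference Cone

**Definition 1 (User and cone).** A *rule* is a vector $w\in\mathbb R^d$ with $\|w\|_1=1$. A *user* $\theta$ consists of rules $w_1,\dots,w_K$ and a probability vector $(\pi_1,\dots,\pi_K)$. The user's preference cone is $\{z: w_k^\top z\ge0\text{ for all }k\}$.

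Rules may repeat, so $K$ is only an upper bound on their number.

**Definition 2 (Gap).** For a finite pool $X\subset[0,1]^d$ and $a\in X$, let
$$\operatorname{gap}_\theta(a;X)=\max_{x\in X}\min_{k\le K}w_k^\top(x-a)\in[0,1].$$
We call $a$ *$\Delta$-dominated* if its gap is at least $\Delta$.

This is the normalized gap of Ma et al. (2026) and Zhang et al. (2026), evaluated in the true cone.

### 2.2 Feedback Sessions

For a pair $e=(x,y)$, let $s_w(e)=\operatorname{sign}(w^\top(x-y))\in\{-1,0,1\}$.

**Assumption 1 (One rule per session).** In each session, the user draws $w=w_k$ with probability $\pi_k$, independently of the past and of the query. Each pair $e$ in the session receives the answer $s_w(e)$. Ties are broken by independent fair signs. The drawn rule is not revealed.

The rules may represent the changing priorities of one person, or $K$ types of anonymous annotators. For a query $Q=(e,e')$, let $P_\theta^Q$ be the law of the two answers. We use the squared Hellinger distance $H^2(P,P')=1-\sum_o\sqrt{P(o)P'(o)}$.

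## 3 Our Approach

We begin this section with the learning problem. We then describe how the learner weights candidate users and how it chooses responses and queries. The guarantees come last.

### 3.1 Problem Formulation

**Scores.** All score vectors lie in a known finite set $\mathcal Z\subset[0,1]^d$ with $|\mathcal Z|\ge2$. Only $\log|\mathcal Z|$ enters our bounds. It equals $dB$ for $B$-bit scores and $\log N$ for a fixed pool of $N$ responses. The rules may have arbitrary real entries.

**Protocol and regret.** A user $\theta^*$ is fixed and unknown. The learner knows $K$, the horizon $T$ and a margin $\Delta\in(0,1]$. In round $t$:

1. A nonempty pool $X_t\subseteq\mathcal Z$ is revealed. It may depend on the entire past.
2. The learner serves a response $a_t\in X_t$.
3. The learner holds one session on a query $Q_t$, which consists of two pairs from $X_t$.

We measure
$$\operatorname{Regret}_\Delta(T)=\sum_{t=1}^T\mathbb I\{\operatorname{gap}_{\theta^*}(a_t;X_t)\ge\Delta\}.$$
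Only the served response is charged. The compared responses may be dominated and need not include $a_t$. A *one-comparison learner* follows the same protocol with one pair per session.

### 3.2 Posterior Construction

We first reduce to finitely many candidate users. An arrangement of $h$ hyperplanes in $\mathbb R^d$ has at most $(2h+1)^d$ sign vectors. This follows from the usual recursion $F(h,d)\le F(h-1,d)+2F(h-1,d-1)$. Hence there are at most $|\mathcal Z|^{2d}$ distinct functions $s_w$ on $\mathcal Z^2$. Fix one representative rule for each.

Let $\Theta$ contain the users whose rules are representatives and whose probabilities are proportional to integers in $\{0,\dots,KT\}$. Then
$$\log|\Theta|\le2Kd\log|\mathcal Z|+K\log(KT+1).$$
We start from the uniform distribution $\nu_1$ on $\Theta$. After observing the answers $o_t$, we make the tempered update
$$\nu_{t+1}(\theta)\propto\nu_t(\theta)\sqrt{P_\theta^{Q_t}(o_t)}.\tag{1}$$

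### 3.3 Response and Query Selection

The learner chooses a response and a query distribution so that *every user for whom the response is dominated would give surprising answers*. For a distribution $p$ over queries from the current pool and a set $\mathcal S$ of users, define
$$I_\nu(\theta,p)=\mathbb E_{Q\sim p}\,\mathbb E_{\theta'\sim\nu}\,H^2(P^Q_\theta,P^Q_{\theta'}),\qquad \operatorname{val}_\nu(\mathcal S)=\max_p\inf_{\theta\in\mathcal S}I_\nu(\theta,p).\tag{2}$$
We set $\inf\varnothing=1$. The maximum exists by upper semicontinuity. Let $\mathcal S(a)$ be the set of all users, in $\Theta$ or not, for whom $a$ is $\Delta$-dominated in the current pool.

> **Algorithm 1 (round $t$; ties are broken in a fixed way).**
> 1. Serve $a_t\in\arg\max_{a\in X_t}\operatorname{val}_{\nu_t}(\mathcal S(a))$.
> 2. Let $p_t$ attain the maximum in (2) for $\mathcal S(a_t)$.
> 3. Ask $Q_t\sim p_t$ and update by (1).

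### 3.4 Theoretical Analysis

The proofs for this part are in Appendix A. Let $c_0$ be a sufficiently large absolute constant, and define
$$L_T(\delta)=2Kd\log|\mathcal Z|+K\log(KT+1)+\log(1/\delta)+\tfrac12,$$
$$\Lambda=\min\Big\{c_0K^{33}(d/\Delta)^{24},\ \ c_0^{K^2}\big(d\log(2d/\Delta)\big)^4\Big\}.$$

**Theorem 1.** Let Assumption 1 hold and let $\delta\in(0,1)$. For every user with at most $K$ rules and every adaptive sequence of pools in $\mathcal Z$, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\operatorname{Regret}_\Delta(T)\le\Lambda\,L_T(\delta).$$

For fixed $K$, running the algorithm with $\Delta=1/T$ therefore gives polylogarithmic gap-weighted regret:
$$\sum_{t\le T}\operatorname{gap}_{\theta^*}(a_t;X_t)=O\Big(d^4\log^4(2dT)\,\big(d\log|\mathcal Z|+\log(2T/\delta)\big)\Big).$$

**Remark 1.** Theorem 1 concerns the true cone, and it needs neither the uniform gap nor the coverage assumption of Zhang et al. (2026). It does not formally contain their theorem, which allows noisy scores and charges both compared responses.

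A second goal is to respect majorities of the rules. Call a distribution $\sigma$ on $X$ *$(\Delta,\eta)$-beaten* for $\theta$ if some $x\in X$ satisfies
$$\Pr_{a\sim\sigma,\ w\sim\theta}\big[w^\top(x-a)\ge\Delta\big]\ge\tfrac12+\eta.$$
Not being beaten is a margin version of being a maximal lottery, which is the target of Nash learning from human feedback.

The *lottery variant* of Algorithm 1 serves $a_t\sim\sigma_t$, where $\sigma_t$ satisfies
$$\mathbb E_{a\sim\sigma_t}\mathbb E_{\theta\sim\nu_t}\mathbb E_{w\sim\theta}\,s_w(x,a)\le0\quad\text{for all }x\in X_t.\tag{3}$$
Such a lottery exists because the payoff matrix is skew-symmetric. Step 2 then uses the set of users for whom $\sigma_t$ is $(\Delta,\eta)$-beaten.

**Theorem 2.** Under the conditions of Theorem 1, let $\eta\in(0,1/2]$. With probability at least $1-\delta$, the lottery $\sigma_t$ is $(\Delta,\eta)$-beaten for $\theta^*$ in at most $c_0K^{17}(d/\Delta)^{24}\eta^{-16}L_T(\delta)$ rounds.

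**Proposition 1 (Label complexity).** Under the conditions of Theorem 1, suppose the pools are i.i.d. After $T$ sessions, draw $t$ uniformly from $\{1,\dots,T\}$ and apply Step 1 with $\nu_t$ to a fresh pool. The response is $\Delta$-dominated with probability at most $\Lambda L_T(1/e)/T$.

In particular, on a fixed pool of size $N$, $\mathrm{poly}(K,d,1/\Delta,\log N)$ sessions find a response that is not $\Delta$-dominated with probability $0.99$.

**Remark 2.** Suppose each answer is flipped independently with a known probability $\tau<1/2$. If $P_\theta^Q$ includes this noise, all three bounds hold with an extra factor $(1-2\tau)^{-4}$. The only change is noted after Lemma 2.

## 4 Limits of One Comparison

In this section, we show that the second comparison is necessary. The instances use a fixed pool, known scores, and two equally likely rules with nonnegative entries.

**Theorem 3.** Let $m,n$ be positive integers with $2\le n\le e^{m/64}$.

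(a) If $d\ge4m+2$, there are a pool of $2n$ responses and $n$ users with $K=2$ such that the following holds. Against a uniformly chosen one of these users, every one-comparison learner serves a $\frac1{40}$-dominated response with probability at least $\frac12$ in each round $t\le n/6$. Hence, for some user,
$$\mathbb E\operatorname{Regret}_{1/40}(T)\ge\tfrac12\min\{T,\lfloor n/6\rfloor\}.$$

(b) If $d\ge2(m+m^2)$, the same holds with a pool of $n$ responses in which, for each user, one response beats all the others by $\frac1{40}$ under both rules. If the learner outputs lotteries, its lottery is $(\frac1{40},\frac14)$-beaten with probability at least $\frac12$ in each round $t\le n/6$.

**Proof.** Two independent uniform vectors $v,v'\in\{\pm1\}^m$ have $|v^\top v'|>m/4$ with probability at most $2e^{-m/32}$. By a union bound, there are $v_1,\dots,v_n\in\{\pm1\}^m$ with $|v_i^\top v_j|\le m/4$ for all $i\ne j$. For user $i$, write $\rho_j=v_i^\top v_j/m$. Thus $\rho_i=1$, and $|\rho_j|\le1/4$ otherwise.

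We describe features $z\in[-1,1]^D$ and vectors $\omega$ with $\|\omega\|_1=1$. They become scores $\frac12(\mathbf 1+z,\mathbf 1-z)$ and nonnegative rules $(\omega^+,\omega^-)$, padded with zeros. This halves all utility differences.

*Construction for (a).* The responses with index $j$ are $A_j=(1,v_j,0)$ and $B_j=(-1,0,v_j)$. User $i$ has
$$\omega_1=\tfrac15\big(1,\,-v_i/m,\,3v_i/m\big),\qquad\omega_2=\tfrac15\big(-1,\,3v_i/m,\,-v_i/m\big).$$
Multiplied by five, the utilities under the two rules are
$$A_j:\ (1-\rho_j,\ -1+3\rho_j),\qquad B_j:\ (-1+3\rho_j,\ 1-\rho_j).$$
So $A_i$ has utilities $(0,2)$, while $B_j$ has utilities at most $(-\frac14,\frac54)$ for $j\ne i$. After rescaling, $A_i$ dominates each such $B_j$ by $1/40$. By symmetry, $B_i$ dominates each such $A_j$ by $1/40$.

Among responses with index other than $i$, the first rule puts every $A_j$ above every $B_l$, and the second does the opposite. The rules also order each of the two groups in opposite ways. Every comparison that avoids index $i$ is therefore a fair coin.

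*Construction for (b).* Response $j$ is $(v_j,v_j\otimes v_j)$. User $i$ has
$$\omega_1=(v_i/m,\,0),\qquad\omega_2=\tfrac13\big(-v_i/m,\ 2v_i\otimes v_i/m^2\big).$$
The utilities are $\rho_j$ and $(2\rho_j^2-\rho_j)/3$. They equal $(1,\frac13)$ for $j=i$ and are at most $(\frac14,\frac18)$ otherwise. After rescaling, response $i$ beats all others by at least $5/48$. The function $2\rho^2-\rho$ is strictly decreasing on $[-\frac14,\frac14]$, so every comparison that avoids index $i$ is again a fair coin.

*Coupling.* Run the learner with fair coins as answers. Let $S_t$ contain the indices compared before round $t$ and the index served in round $t$. For lotteries, replace the served index by the at most three indices of mass greater than $1/4$. In both cases $|S_t|\le3t$.

The run against user $i$ can be coupled to agree with this run until index $i$ is first compared. If $i\notin S_t$, the learner fails in round $t$. For uniform $i$, this has probability at least $1-3t/n\ge1/2$. ∎

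## 5 Related Work

This section places the results and the proof tools in context.

**Preference cones.** Ma et al. (2026) study multi-objective bandits with a known cone and unknown scores. Zhang et al. (2026) learn a cone from one comparison per round and evaluate selections in that cone. Theorem 3 shows that, for users as in Assumption 1, no method with this feedback has true-cone regret polynomial in $d$, $\log N$ and $\log T$.

**Comparisons under one utility.** Kane et al. (2017) show that a few comparisons determine many others when there is a margin. Zhang et al. (2023) give comparison bounds for finding a near-best tuple in a database. The subset-sum step in Lemma 8 is the argument of Kane et al. The new part of that lemma is the reduction from a hidden mixture to this step.

**Heterogeneous feedback.** Ge et al. (2024) show that standard loss-based reward learning can violate Pareto optimality. Ge et al. (2026) is the closest work. When every query direction is available, they estimate the mean rule from one comparison per voter and identify the whole distribution from two. With queries confined to the pool, Theorem 3 rules out an efficient analogue of their first result. Theorems 1 and 2 need no richness of the pool, but they do bound the number of rules.

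It is well known that mixing a ranking with its reverse makes single comparisons uninformative (e.g., Awasthi et al., 2014). Theorem 3 hides a dominating response inside such a reversal, in polylogarithmic dimension. Mao and Wu (2022) show that identifying a mixture of $K$ permutations takes groups of $\lfloor\log_2K\rfloor+1$ comparisons in the worst case. Chidambaram et al. (2025) and Cherapanamjeri et al. (2025) show that three-way feedback can identify preference models that pairwise feedback cannot.

**Nash learning.** Maximal lotteries (Fishburn, 1984) are used in dueling bandits (Dudík et al., 2015) and in alignment (Munos et al., 2024). The recent exploration bounds of Nan et al. (2026) depend on a complexity coefficient of the policy class. Theorem 2 has no such coefficient, at the price of the margin and of our mixture model.

**Tools.** The max–min query design follows Chernoff (1959) and Foster et al. (2021). Lemma 1 is the standard analysis of a tempered posterior (Zhang, 2006). Lemma 5 is a form of the decoupling inequality of Russo and Van Roy (2016), and we use it in the spirit of rank bounds for perturbed identity matrices (Alon, 2009). Lemma 6 uses a barycentric spanner (Awerbuch and Kleinberg, 2008).

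## 6 Conclusion

We studied alignment with a latent cone of $K$ linear rules, with exact finite-precision scores and one random rule per session. Avoiding dominated responses can take exponentially many single comparisons, whereas polynomially many sessions of two comparisons suffice. Recording which answers came from the same session can therefore save an exponential factor in the number of labels.

Our algorithm is not computationally efficient, and we did not optimize its exponents. It remains open whether one bound can be polynomial in both $K$ and $\log(1/\Delta)$, and whether the dependence on $K$ can be removed.

## Appendix A. Proofs of Theorems 1 and 2

We first fix notation. Except in Lemma 1, the lemmas concern one finite pool $X$. Distributions over users have finite support. We write $w\sim\mu$ for drawing $\theta\sim\mu$ and then a rule of $\theta$. For a distribution $\lambda$, the symbols $\|\cdot\|_\lambda$ and $\operatorname{dist}_\lambda$ refer to $L^2(\lambda)$.

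The mean of one answer and the mean of the product of two answers are
$$f_\theta(e)=\sum_k\pi_ks_{w_k}(e),\qquad G_\theta(e,e')=\sum_k\pi_ks_{w_k}(e)s_{w_k}(e').$$
For $\gamma\in(0,1]$, call $\mu$ and $\nu$ *$\gamma$-close* if, for independent $\theta\sim\mu$ and $\theta'\sim\nu$ and all $e,e'\in X^2$,
$$\mathbb E\big(f_\theta(e)-f_{\theta'}(e)\big)^2\le8\gamma,\qquad\mathbb E\big(G_\theta(e,e')-G_{\theta'}(e,e')\big)^2\le8\gamma.$$
This relation is symmetric. Throughout, we write
$$\varepsilon=\sqrt{8K\gamma}\ \ge\gamma,\qquad c=\frac1{16K},\qquad b_a(y)=\mathbb E_{w\sim\nu}\frac{1-s_w(y,a)}2.$$
Thus $b_a(y)$ is the probability under $\nu$ that $a$ wins a comparison with $y$.

### A.1 Technical Lemmas

**Lemma 1 (Information budget).** Let $h_t=I_{\nu_t}(\theta^*,p_t)$. With probability at least $1-\delta$, $\sum_{t\le T}h_t\le L_T(\delta)$.

**Proof.** Let
$$Z_t=\sum_\theta\nu_t(\theta)\sqrt{P_\theta^{Q_t}(o_t)\big/P_{\theta^*}^{Q_t}(o_t)}.$$
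Given the past and $X_t$, its mean is $1-h_t\le e^{-h_t}$. Hence $\mathbb E\prod_tZ_te^{h_t}\le1$. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_th_t\le\log(1/\delta)-\log\prod_tZ_t.$$

Obtain $\tilde\theta\in\Theta$ from $\theta^*$ by taking representative rules and probabilities proportional to $\lceil KT\pi_k\rceil$. Then $\tilde\pi_k\ge\pi_k/(1+1/T)$, so $P^Q_{\tilde\theta}\ge P^Q_{\theta^*}/(1+1/T)$ for all $Q$. By (1), the product telescopes:
$$\prod_tZ_t=\frac1{|\Theta|}\sum_{\theta\in\Theta}\prod_t\sqrt{\frac{P_\theta^{Q_t}(o_t)}{P_{\theta^*}^{Q_t}(o_t)}}\ \ge\ \frac{(1+1/T)^{-T/2}}{|\Theta|}\ \ge\ \frac{e^{-1/2}}{|\Theta|}.\qquad∎$$

**Lemma 2 (Duality).** If $\operatorname{val}_\nu(\mathcal S)<\gamma$, then some distribution $\mu$ on $\mathcal S$ is $\gamma$-close to $\nu$.

**Proof.** The set $\mathcal S$ is nonempty because $\gamma\le1$. There are finitely many queries. Apply the minimax theorem to the closed convex hull of the vectors $(I_\nu(\theta,Q))_Q$ for $\theta\in\mathcal S$. It contains a vector with all coordinates below $\gamma$, and hence so does the convex hull itself. This gives a finitely supported $\mu$ with $\mathbb E\,H^2(P^Q_\theta,P^Q_{\theta'})<\gamma$ for all $Q$.

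The means of a $\pm1$-valued variable under two laws differ by at most twice their total variation distance, which is at most $\sqrt{8H^2}$. Apply this to the first answer and to the product of the answers. ∎

Under the noise of Remark 2, these two means are multiplied by $1-2\tau$ and $(1-2\tau)^2$. Lemma 2 then holds with the hypothesis $\operatorname{val}_\nu(\mathcal S)<(1-2\tau)^4\gamma$, and the other lemmas are unchanged.

The next lemma is where the second comparison is used.

**Lemma 3 (Low rank).** Let $\mu$ and $\nu$ be $\gamma$-close, and let $\lambda$ be a distribution on $X^2$. There is a user $\theta_0$ such that the span $V$ of the functions $s_w$ of its $K$ rules satisfies
$$\mathbb E_{w\sim\mu}\operatorname{dist}_\lambda(s_w,V)^2\le\varepsilon.$$

**Proof.** View each $G_\theta$ as an integral operator on $L^2(\lambda)$. By averaging, some $\theta_0$ satisfies $\mathbb E_{\theta\sim\mu}\|G_\theta-G_{\theta_0}\|_{\rm HS}^2\le8\gamma$. Let $R$ be the orthogonal projection onto $V^\perp$.

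The operator $RG_\theta R=R(G_\theta-G_{\theta_0})R$ is positive semidefinite and has rank at most $K$. Therefore
$$\sum_k\pi_k\|Rs_{w_k}\|_\lambda^2=\operatorname{tr}(RG_\theta R)\le\sqrt K\,\|G_\theta-G_{\theta_0}\|_{\rm HS}.$$
Take expectations and apply Jensen's inequality. ∎

An arbitrary distribution of rules can have a cycle of nearly unanimous preferences. Low rank excludes this.

**Lemma 4 (A response that is never beaten overwhelmingly).** Suppose $\nu$ is $\gamma$-close to some distribution and $\varepsilon<2^{-11}K^{-4}$. Then some $a\in X$ has $b_a(y)\ge c$ for all $y\in X$.

**Proof.** Suppose not. Let $n=4K$ and draw $w\sim\nu$. Every $y\in X$ then has a successor $y^+$ with $\Pr[w^\top y^+\le w^\top y]<2c=\frac1{2n}$. Following successors gives a cycle $y_0,y_1,\dots,y_J=y_0$.

Let $D_j=\{w:w^\top y_j\le w^\top y_0\}$. Then
$$\Pr[D_1]<\tfrac1{2n},\qquad\Pr[D_{j+1}\setminus D_j]<\tfrac1{2n},\qquad\Pr[D_J]=1.$$
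We choose $j_1,\dots,j_n$ so that each set $E_l=D_{j_l}\setminus\bigcup_{l'<l}D_{j_{l'}}$ has probability in $[\frac1{2n},\frac1n)$. At step $l$, the union $O$ of the earlier sets has probability at most $1-\frac1n$. The sequence $\Pr[D_j\setminus O]$, for $j=1,\dots,J$, starts below $\frac1{2n}$, rises by less than $\frac1{2n}$ per step, and ends at $\frac1n$ or more. Take $j_l$ to be the first index at which it reaches $\frac1{2n}$.

Let $\lambda$ be uniform on the pairs $e_l=(y_{j_l},y_0)$. Lemma 3, with the roles of the distributions exchanged, gives $V$ with $\mathbb E_{w\sim\nu}\operatorname{dist}_\lambda(s_w,V)^2\le\varepsilon$. The sets $E_l$ are disjoint, so we can pick $w^l\in E_l$ with $\sum_l\operatorname{dist}_\lambda(s_{w^l},V)^2\le2n\varepsilon$.

The matrix $A_{ll'}=1-s_{w^l}(e_{l'})$ is upper triangular. Its entries lie in $[0,2]$, and its diagonal entries are at least $1$. It is within Frobenius distance $n\sqrt{2\varepsilon}$ of a matrix of rank at most $K+1\le n/2$. So its largest $n/2$ singular values are at most $2n$, and the others are at most $n\sqrt{2\varepsilon}$. Hence
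$$1\le\det A\le\big(2n^2\sqrt{2\varepsilon}\big)^{n/2}.$$
This forces $\varepsilon\ge1/(8n^4)=2^{-11}K^{-4}$, a contradiction. ∎

**Lemma 5 (Decoupling).** Let $x\in X$ have law $q_0$, and let $\mathcal F$ be a space of functions on $X$ of dimension at most $D$. There is a function $\kappa\ge0$ with $\mathbb E\kappa(x)\le D$ such that $|F(y)|\le\|F\|_{q_0}\sqrt{\kappa(y)}$ for all $F\in\mathcal F$ and $y\in\operatorname{supp}q_0$. Consequently, any random $F\in\mathcal F$, which may depend on $x$, satisfies
$$\mathbb E|F(x)|\le\sqrt{D\,\mathbb E\|F\|_{q_0}^2}.$$

**Proof.** Let $\kappa$ be the sum of the squares of an orthonormal basis for the image of $\mathcal F$ in $L^2(q_0)$. Both claims follow from the Cauchy–Schwarz inequality. ∎

The following lemma is the main step. It converts low rank of the comparison signs into simultaneous approximation of nonlinear functions of the utilities. Its squared error decays as $m^{-2}$ while its dimension grows only as $m$, which is what makes Lemma 5 useful.

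**Lemma 6 (A common subspace for all transforms).** Let $q$ be a distribution on $X$ with $q(a)\ge\frac12$, and let $\lambda=q\otimes q$. Let $V$ be a space of functions on $X^2$ of dimension at most $K$, and let $\mathcal W$ be a finite set of rules. Put
$$r=Kd,\qquad u_w(y)=w^\top(y-a),\qquad\varepsilon_w=\operatorname{dist}_\lambda(s_w,V).$$
For every integer $m\ge1$, there is a space $U$ of functions on $X$ with $\dim U\le3rm$ such that
$$\operatorname{dist}_q(\varphi\circ u_w,U)^2\le2r\,(2\varepsilon_w+m^{-2})\int_{-1}^1\varphi'(z)^2\,dz$$
for all $w\in\mathcal W$ and all Lipschitz $\varphi:[-1,1]\to\mathbb R$ with $\varphi(0)=0$.

**Proof.** Operator norms are written $\|\cdot\|$. Define $B_w:L^2[-1,1]\to L^2(q)$ by $(B_wg)(y)=\int_0^{u_w(y)}g$. Then $\varphi\circ u_w=B_w\varphi'$. The operator $\Gamma_w=B_wB_w^*$ has the Brownian covariance kernel
$$\tfrac12\big(|u_w(y)|+|u_w(y')|-|u_w(y)-u_w(y')|\big).$$

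*Step 1: the operators $\Gamma_w$ lie near an $r$-dimensional space.* For a function $\Phi$ on $X^2$, let $\mathcal T\Phi$ be the operator on $L^2(q)$ with kernel $\frac12\big(\Phi(y,a)+\Phi(y',a)-\Phi(y,y')\big)$. Since $q(a)\ge\frac12$,
$$\|\Phi(\cdot,a)\|_q^2\le2\|\Phi\|_\lambda^2.\tag{4}$$
Hence $\|\mathcal T\Phi\|\le\|\mathcal T\Phi\|_{\rm HS}\le2\|\Phi\|_\lambda$.

Let $\ell_w(y,y')=w^\top(y-y')\in[-1,1]$. Since $|\ell_w|=s_w\ell_w$, we have $\Gamma_w=\mathcal T(s_w\ell_w)$. Let $v_w\in V$ be nearest to $s_w$, and put $\widehat\Gamma_w=\mathcal T(v_w\ell_w)$. Then $\|\Gamma_w-\widehat\Gamma_w\|\le2\varepsilon_w$. The functions $v_w$ span at most $K$ dimensions and the functions $\ell_w$ span at most $d$. So the operators $\widehat\Gamma_w$ span at most $r$ dimensions.

*Step 2: choose representative rules.* Let $\zeta_w=2\varepsilon_w+m^{-2}$. Among the operators $\widehat\Gamma_w/\zeta_w$, choose a basis of their span that has maximal volume. Let $\mathcal B\subseteq\mathcal W$ index this basis, so $|\mathcal B|\le r$. By Cramer's rule, every $w\in\mathcal W$ has an expansion
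$$\widehat\Gamma_w=\sum_{w'\in\mathcal B}\xi_{w,w'}\widehat\Gamma_{w'},\qquad|\xi_{w,w'}|\le\zeta_w/\zeta_{w'}.\tag{5}$$

*Step 3: approximate each representative.* Fix $w'\in\mathcal B$. Take as knots the multiples of $1/m$ in $[-1,1]$, together with the $j/m$-quantiles of $u_{w'}$ under $q$ for $1\le j<m$. There are at most $3m$ knots. Every open interval $J$ between consecutive knots satisfies $|J|\le1/m$ and $q(u_{w'}\in J)\le1/m$.

Let $\varphi$ be absolutely continuous with $\varphi'\in L^2$, and let $\psi$ be its piecewise linear interpolant at the knots. On $J$, the slope $\psi'$ is the average of $\varphi'$. So for $z\in J$,
$$(\varphi(z)-\psi(z))^2\le|J|\int_J(\varphi'-\psi')^2\le\frac1m\int_J\varphi'^2.$$
The error vanishes at the knots. Summing over $J$ gives $\|(\varphi-\psi)\circ u_{w'}\|_q^2\le m^{-2}\int\varphi'^2$.

Let $U$ be spanned by the functions $\psi\circ u_{w'}$, where $w'\in\mathcal B$ and $\psi$ is continuous and piecewise linear with the knots chosen for $w'$. Then $\dim U\le3rm$. Let $R$ be the projection onto $U^\perp$ in $L^2(q)$. For $w'\in\mathcal B$, we have shown that $\|R\Gamma_{w'}R\|=\|RB_{w'}\|^2\le m^{-2}$. Hence $\|R\widehat\Gamma_{w'}R\|\le\zeta_{w'}$.

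*Step 4: pass to every rule.* By (5),
$$\|RB_w\|^2=\|R\Gamma_wR\|\le2\varepsilon_w+r\zeta_w\le2r\zeta_w.$$
Apply this bound to $\varphi'$. ∎

### A.2 Close Users Cannot Hide a Better Response

Both lemmas of this part use the following setting. Let $\mu$ and $\nu$ be $\gamma$-close and let $a\in X$. Assign a *challenger* $x_\theta\in X$ to each user in the support of $\mu$. Draw $\theta\sim\mu$, put $x=x_\theta$, and draw a rule $w$ of $\theta$.

Let $q_0$ be the law of $x$, let $q=\frac12(q_0+\delta_a)$, and let $\lambda=q\otimes q$. Take $V$ from Lemma 3. Let $v_w\in V$ be nearest to $s_w$, at distance $\varepsilon_w\le1$. Then
$$\mathbb E\varepsilon_w^2\le\varepsilon,\qquad\|v_w\|_\lambda\le1,\qquad\|F\|_{q_0}^2\le2\|F\|_q^2\ \text{ for all }F.\tag{6}$$
Put $\beta_w(y)=\frac12(1-s_w(y,a))$. Closeness and Jensen's inequality give, for every $y\in X$,
$$\mathbb E_\theta\big(b_a(y)-\mathbb E_{w\sim\theta}\beta_w(y)\big)^2\le2\gamma.\tag{7}$$

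**Lemma 7 (Transfer).** Let $\eta\in(0,1]$, $m=\lceil2^{13}K^2d^3\Delta^{-3}\eta^{-2}\rceil$ and $\gamma=1/(8Km^8)$. In the setting above,
$$\Pr\big[w^\top(x-a)\ge\Delta\big]\le1-\mathbb E\,b_a(x)+\tfrac34\eta.$$

**Proof.** Here $\varepsilon=m^{-4}$, so $\mathbb E\varepsilon_w\le m^{-2}$. Let $\widehat\beta_w(y)=\frac12(1-v_w(y,a))$. These functions lie in a fixed space $U_0$ of dimension at most $K+1$. By (4), $\|\beta_w-\widehat\beta_w\|_q^2\le\varepsilon_w^2/2$.

Let $\mathcal E$ be the event $w^\top(x-a)\ge\Delta$. We prove three facts about $\widehat\beta_w(x)$.

*(i) Its mean is close to that of $b_a(x)$.* The random function $F_1=b_a-\mathbb E_{w\sim\theta}\widehat\beta_w$ lies in a fixed space of dimension at most $K+2\le3K$. By (7), $\mathbb E\|F_1\|_q^2\le4\gamma+\varepsilon\le5\varepsilon$. Lemma 5 and (6) give
$$\mathbb E\,b_a(x)\le\mathbb E\widehat\beta_w(x)+\sqrt{30K\varepsilon}\le\mathbb E\widehat\beta_w(x)+\eta/8.$$

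*(ii) It is nearly zero on $\mathcal E$.* On $\mathcal E$, put $\bar u=u_w(x)\ge\Delta$ and
$$\varphi(z)=\frac1{\bar u-\min(z,0)}-\frac1{\bar u},\qquad\text{so that}\qquad\int_{-1}^1\varphi'^2\le\frac1{3\Delta^3}.$$
Since $w^\top(x-y)=\bar u-u_w(y)$, checking the three possible signs of $u_w(y)$ gives the identity
$$\beta_w(y)=w^\top(x-y)\,\Big(\varphi(u_w(y))+\frac{\beta_w(y)}{\bar u}\Big).\tag{8}$$

Take $U$ from Lemma 6, applied to all rules that occur under $\mu$. Let $g\in U$ be nearest to $\varphi\circ u_w$ in $L^2(q)$, and define
$$\Psi(y)=w^\top(x-y)\,\Big(g(y)+\frac{\widehat\beta_w(y)}{\bar u}\Big).$$
Note that $\Psi(x)=0$. By (8), Lemma 6 and $|w^\top(x-y)|\le1$,
$$\|\Psi-\beta_w\|_q^2\le\frac{4r(2\varepsilon_w+m^{-2})}{3\Delta^3}+\frac{\varepsilon_w^2}{\Delta^2}\le\frac{4r(\varepsilon_w+m^{-2})}{\Delta^3}.$$

Let $F_2=\widehat\beta_w-\Psi$ on $\mathcal E$, and $F_2=0$ otherwise. Then $F_2(x)=\mathbb I_{\mathcal E}\widehat\beta_w(x)$, and
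$$\mathbb E\|F_2\|_q^2\le\varepsilon+\frac{16r}{\Delta^3m^2}\le\frac{17r}{\Delta^3m^2}.$$
The function $F_2$ lies in the span of products of an affine function with an element of $U+U_0$. This fixed space has dimension at most $(d+1)(3rm+K+1)\le10drm$. Lemma 5 and (6) give
$$\mathbb E\big[\mathbb I_{\mathcal E}|\widehat\beta_w(x)|\big]\le\sqrt{\frac{340\,dr^2}{\Delta^3m}}\le\frac\eta4.$$

*(iii) It hardly exceeds one.* Write $v=v_w(\cdot,a)$ and $s=s_w(\cdot,a)$. By (4) and (6), $\|v\|_{q_0}\le2$ and $\|v-s\|_{q_0}\le2\varepsilon_w$.

Take $\kappa$ from Lemma 5 for the space $\{\Phi(\cdot,a):\Phi\in V\}$. Then $|v|\le2\sqrt\kappa$ on the support of $q_0$, and $\mathbb E\kappa(x)\le K$. Let $L=4K/\eta$ and $S=\{y\in\operatorname{supp}q_0:\kappa(y)\le L^2\}$. Outside $S$,
$$\mathbb E\big[|v(x)|\,\mathbb I\{x\notin S\}\big]\le2\,\mathbb E\kappa(x)/L\le\eta/2.$$

On $S$ we have $|v|\le2L$. Since $s^3=s$, the mean value theorem gives $|v^3-v|\le12L^2|v-s|$ there. The function $F_3=(v^3-v)\mathbb I_S$ lies in a fixed space of dimension at most $2K^3$. So Lemma 5 gives
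$$\mathbb E|F_3(x)|\le24L^2\sqrt{2K^3\varepsilon}\le\eta/4,$$
where we used $\sqrt\varepsilon=m^{-2}\le2^{-26}\eta^4K^{-4}$. Finally, $(|z|-1)_+\le\min\{|z|,|z^3-z|\}$ for all real $z$. Hence
$$\mathbb E\big(\widehat\beta_w(x)-1\big)_+\le\tfrac12\mathbb E\big(|v(x)|-1\big)_+\le3\eta/8.$$

By (ii) and (iii), $\mathbb E\widehat\beta_w(x)\le1-\Pr[\mathcal E]+5\eta/8$. Combining this with (i) proves the lemma. ∎

**Lemma 8 (Few rules, small margins).** Let $M$ be the least integer such that $M\ge4$ and $2^M>(2M/\Delta+1)^d$. Put $\rho=\frac c2\,3^{-K(K+2)}$. Suppose $\mu$ and $\nu$ are $\gamma$-close with $\varepsilon\le\rho^3/(128M^2)$, and $b_a\ge c$ on $X$. Then $\mu$ is not supported on $\mathcal S(a)$.

**Proof.** Suppose it is. Choose each challenger $x_\theta$ to beat $a$ by $\Delta$ under all rules of $\theta$, and use the setting above.

*Rounding.* Let $\hat s_w$ be $v_w$ rounded to the nearest of $-1,0,1$, with halves rounded to zero. Then $|\hat s_w-s_w|\le2|v_w-s_w|$, so
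$$\mathbb E\|\hat s_w-s_w\|_\lambda^2\le4\varepsilon.\tag{9}$$
Let $\chi(e)\in\{-1,0,1\}^K$ list the signs that the rules of $\theta_0$ assign to $e$. Then $v_w(e)=\alpha_w^\top\chi(e)$ for some $\alpha_w\in\mathbb R^K$. So $\hat s_w$ is determined by the position of $\alpha_w$ relative to at most $2\cdot3^K$ hyperplanes. There are therefore at most $(4\cdot3^K+1)^K\le3^{K(K+2)}$ possible functions $\hat s_w$.

*The challenger is often predicted not to win.* Let
$$F(y)=b_a(y)-\mathbb E_{w\sim\theta}\frac{1-\hat s_w(y,a)}2.$$
The second term depends on $y$ only through $\chi(y,a)$, so $F$ lies in a fixed space of dimension at most $3^K+1$. By (4), (6), (7) and (9), $\mathbb E\|F\|_{q_0}^2\le4\gamma+8\varepsilon\le12\varepsilon$. Lemma 5 gives $\mathbb E|F(x)|\le\sqrt{12(3^K+1)\varepsilon}\le c/2$.

Since $b_a\ge c$, it follows that $\Pr[\hat s_w(x,a)\le0]\ge c/2$. So for some fixed function $\hat s$, the event
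$$\mathcal A=\{\hat s_w=\hat s,\ \ \hat s(x,a)\le0\}$$
has probability at least $\rho$.

*A commonly ordered sample.* Draw $2M$ independent copies $(w^i,x_i)$ of $(w,x)$ conditioned on $\mathcal A$. Call $i$ *good* if $s_{w^i}$ agrees with $\hat s$ on all pairs $(x_j,a)$ and $(x_j,x_{j'})$, where $i,j,j'$ are distinct.

The conditional law of $w$ is at most $1/\rho$ times its original law. The conditional law of $x$ and the point mass $\delta_a$ are both at most $2q/\rho$. By (9) and independence, each required agreement fails with probability at most $16\varepsilon/\rho^3$. So $i$ is good with probability at least $1-64M^2\varepsilon/\rho^3\ge\frac12$. Some outcome therefore has $M$ good indices. Keep only these.

On any three of the kept responses, $\hat s$ agrees with the linear rule of a fourth. So $\hat s$ defines a total preorder on them. Relabel so that $\hat s(x_{j-1},x_j)\ge0$ for $2\le j\le M$.

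*Subset sums.* Put $x_0=a$ and $z_j=x_{j-1}-x_j$. For $j<i$, goodness gives $(w^i)^\top z_j\ge0$. For $j=1$, this uses $\hat s(x_1,a)\le0$. On the other hand, $(w^i)^\top(x_i-a)\ge\Delta$ means that
$$(w^i)^\top z_i\le-\Delta-\sum_{j<i}(w^i)^\top z_j.$$

Take two distinct subsets of $\{1,\dots,M\}$, and let $i$ be the largest index at which they differ. The corresponding sums of the $z_j$ differ by at least $\Delta$ under $w^i$, and hence by at least $\Delta$ in $\ell_\infty$. All $2^M$ sums lie in $[-M,M]^d$. Therefore $2^M\le(2M/\Delta+1)^d$, which contradicts the choice of $M$. ∎

### A.3 Proof of Theorem 1

Let $\gamma_1$ be the value of $\gamma$ in Lemma 7 for $\eta=c$. Let $\gamma_2$ solve $\sqrt{8K\gamma_2}=\rho^3/(128M^2)$, with $\rho$ and $M$ as in Lemma 8. Since $M=O(d\log(2d/\Delta))$,
$$1/\gamma_1=O\big(K^{33}(d/\Delta)^{24}\big),\qquad1/\gamma_2\le2^{O(K^2)}\big(d\log(2d/\Delta)\big)^4.$$
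Put $\gamma=\max\{\gamma_1,\gamma_2\}$. Then $\gamma\ge1/\Lambda$, and $\varepsilon<2^{-11}K^{-4}$ in either case.

We claim that $\max_a\operatorname{val}_\nu(\mathcal S(a))\ge\gamma$ for every pool and every $\nu$. Suppose not. By Lemma 2, for each $a$ there is a distribution $\mu_a$ on $\mathcal S(a)$ that is $\gamma$-close to $\nu$. By Lemma 4, some $a$ has $b_a\ge c$ everywhere. We apply Section A.2 to this $a$ and to $\mu_a$.

- If $\gamma=\gamma_1$, choose challengers that beat $a$ by $\Delta$ under all rules. Lemma 7 gives $1\le1-c+\frac34c$, which is false.
- If $\gamma=\gamma_2$, the existence of $\mu_a$ contradicts Lemma 8.

This proves the claim. In any round where $a_t$ is $\Delta$-dominated, we have $\theta^*\in\mathcal S(a_t)$. Then $h_t\ge\operatorname{val}_{\nu_t}(\mathcal S(a_t))\ge\gamma$. All $h_t$ are nonnegative, so Lemma 1 gives $\operatorname{Regret}_\Delta(T)\le L_T(\delta)/\gamma\le\Lambda L_T(\delta)$ with probability at least $1-\delta$. ∎

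### A.4 Proof of Theorem 2

Take $\gamma$ from Lemma 7, so that $1/\gamma=O\big(K^{17}(d/\Delta)^{24}\eta^{-16}\big)$. Let $\mathcal S$ be the set of users for whom $\sigma_t$ is $(\Delta,\eta)$-beaten. Suppose $\operatorname{val}_{\nu_t}(\mathcal S)<\gamma$.

Lemma 2 gives a distribution $\mu$ on $\mathcal S$ that is $\gamma$-close to $\nu_t$. Let $x_\theta$ be a response that witnesses $\theta\in\mathcal S$. Apply Lemma 7 with these challengers for each $a$, and average over $a\sim\sigma_t$. By (3), $\mathbb E_{a\sim\sigma_t}b_a(y)\ge\frac12$ for every $y$. We obtain $\frac12+\eta\le\frac12+\frac34\eta$, a contradiction.

Hence $h_t\ge\gamma$ in every round where $\sigma_t$ is beaten for $\theta^*$. Lemma 1 completes the proof. ∎

### A.5 Proof of Proposition 1

Algorithm 1 does not depend on $\delta$. Integrating the tail bound of Theorem 1 gives $\mathbb E\operatorname{Regret}_\Delta(T)\le\Lambda L_T(1/e)$.

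The response $a_t$ is a function of $(\nu_t,X_t)$, and $X_t$ is independent of $\nu_t$. So Step 1 with $\nu_t$ has the same probability of serving a $\Delta$-dominated response on a fresh pool as in round $t$. Averaging over $t$ proves the claim. ∎
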